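# Homogeneous and Heterogeneous Robust Instability Radii for Multi-agent Dynamical Systems: A Classification of Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robust instability radius (RIR) of a cyclic network can be found by giving all agents the same perturbation. This paper determines the networks for which that reduction is valid for every agent. The agents are nominally identical, stable and strictly proper, of arbitrary order, with unweighted multiplicative perturbations. The interconnection matrix is irreducible and not nilpotent. We prove that the reduction is always exact if and only if the matrix has the principal minors of a ring of averaging clusters or of a skew-symmetric matrix of rank two. It is exact up to a constant factor for a larger, explicitly described class, for which we give the sharp comparison. For every other network it fails by the largest possible margin: for suitable agents the RIR is arbitrarily close to zero, while its homogeneous version is arbitrarily close to one. For almost every network, forcing just two agents to share a perturbation causes the same failure.

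## 1. Introduction

Oscillators such as the Repressilator [1] work because an equilibrium is unstable, and they may stop when unmodeled dynamics make it stable. Hara, Iwasaki and Hori [2] measured this risk for a network of identical agents by the robust instability radius $\rho_*$. It is the infimum of the $H_\infty$ norms of stable perturbations, one for each agent, that stabilize the network. Computing it is a decentralized minimum-norm strong stabilization problem with as many unknown transfer functions as there are agents.

The main observation of [2] is that, on a ring, the perturbed agents can be replaced by their geometric mean. This leads to the homogeneous radius $\rho_h$, which involves one unknown transfer function and depends on the network only through its eigenvalues. Hara, Hori, Iwasaki, Kao and Khong [3, 4] completed the proof of $\rho_*=\rho_h$ for rings. They also gave reductions to a single loop for certain networks of rank one and rank two, with sufficient conditions for exact formulas. For robust *stability*, the corresponding reduction holds for every diagonally normalizable interconnection matrix [5]. It is remarked in [3] that this property is not enough for robust instability. Heterogeneity is also known to promote stability in many oscillator networks [6, 7, 8]. These works leave the following question open: "*For which networks does the homogeneous problem determine, or at least estimate, the RIR?*"

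We answer it for all irreducible, non-nilpotent interconnection matrices $A$, with unweighted multiplicative perturbations and with the agent ranging over all stable strictly proper rational functions. Both radii then lie in $[0,1]$. Call $A$ *ring-like* if $\det(I-xA)=1-cx^k$ with $c\ne0$ and the order of every nonzero principal minor is a multiple of $k$.

- The identity $\rho_*=\rho_h$ holds for every agent exactly when $A$ has the principal minors of a ring of averaging clusters or of a skew-symmetric matrix of rank two (Theorem 4).
- A bound $\rho_h\le C\rho_*$ holds for every agent exactly when $A$ is ring-like. One algebraic function gives the sharp relation between the radii (Theorems 1 and 2).
- If $A$ is not ring-like, then for every $\varepsilon>0$ some agent has $\rho_*<\varepsilon$ and $\rho_h>1-\varepsilon$ (Theorem 2). This already happens for a ring with one arbitrarily weak extra link.
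- For almost every $A$ of size $n\ge2$, the same gap separates $n$ distinct perturbations from $n-1$ (Theorem 3).

The sufficiency part of the first statement is a short extension of the argument in [2, 4]. The main contribution is the converse. The agents that produce the extreme gaps depend on $\varepsilon$, and we do not bound their order.

The first step is to construct, for a given perturbation, agents that it stabilizes and that other bounded perturbations can stabilize only by nearly reproducing its eigenvalues. The construction combines two known devices. One is the use of covering maps for functions with omitted values, which is familiar from simultaneous stabilization [9]. The other is the substitution $w=z^N$ from approximate Riemann–Hilbert problems [10]. The comparison of the radii then becomes a question about holomorphic eigenvalue branches, which we settle with Pick functions and the half-plane property [11].

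Section 2 formulates the problem and gives an algebraic lemma. Section 3 constructs the agents. Section 4 compares the radii, and Section 5 classifies the cases of equality and gives examples. Section 6 concludes the paper.

**Notation.** $\mathbf{RH}_\infty$ is the set of stable proper real rational functions, and $j=\sqrt{-1}$. The open unit disk, the unit circle and the group of $k$th roots of unity are $\mathbb D$, $\mathbb T$ and $\mathbb U_k$. For a square matrix $M$, $\chi_M$ is its characteristic polynomial and $\operatorname{sp}(M)$ is the set of its *nonzero* eigenvalues. We identify $D=\operatorname{diag}(d_1,\dots,d_n)$ with a point of $\mathbb C^n$, and write $\partial_i=\partial/\partial d_i$ and $\mathbb B_t=\{D:\|D-I\|<t\}$.

## 2. Robust Instability Radii of a Network

### 2.1 Problem formulation

Let $\mathcal H$ be the set of strictly proper elements of $\mathbf{RH}_\infty$. For $h\in\mathcal H$ and $A\in\mathbb R^{n\times n}$, consider the network

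$$y_i=(1+\delta_i(s))\,h(s)\,u_i\quad(i=1,\dots,n),\qquad u=Ay .$$

The perturbation $\Delta$ belongs to $\mathbf\Delta:=\{\operatorname{diag}(\delta_1,\dots,\delta_n):\delta_i\in\mathbf{RH}_\infty\}$. It is *stabilizing* if

$$\det\big(I-h(s)A(I+\Delta(s))\big)\ne0\quad\text{for }\Re s\ge0. \tag{1}$$

Let $\rho_q$ be the infimum of $\|\Delta\|_{H_\infty}$ over the stabilizing $\Delta\in\mathbf\Delta$ with at most $q$ distinct diagonal entries. Since $\Delta=-I$ is stabilizing,

$$0\le\rho_*:=\rho_n\le\rho_{n-1}\le\dots\le\rho_1=:\rho_h\le1 .$$

Draw an arrow $i\to l$ when $a_{il}\ne0$. **Throughout, $A$ is irreducible, meaning that this graph is strongly connected, and $A$ is not nilpotent.** In a reducible network, $\rho_*$ is the maximum of the radii of the strongly connected components. For nilpotent $A$, all the radii are zero.

The radii depend on $A$ only through

$$P(D):=\det(I-AD)=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}\det(A_S)\prod_{i\in S}d_i ,$$

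that is, only through the principal minors $\det(A_S)$.

**Definition 1.**

(a) $A$ is *ring-like of order $k$* if $\det(I-xA)=1-cx^k$ with $c\ne0$, and $\det(A_S)=0$ whenever $k$ does not divide $|S|$.

(b) $A$ is a *cluster ring* if the agents are partitioned into $k\ge1$ cyclically ordered clusters $S_1,\dots,S_k$, and each agent in $S_{\nu+1}$ receives the input $\mu_\nu\sum_{i\in S_\nu}\alpha_iy_i$. Here $\mu_\nu\ne0$, and the weights $\alpha_i>0$ sum to one on each cluster.

For a cluster ring, with $c=\mu_1\cdots\mu_k$,

$$P(D)=1-c\prod_{\nu=1}^k\Big(\sum_{i\in S_\nu}\alpha_id_i\Big). \tag{2}$$

The case $k=n$ is a ring, and the case $k=1$ has rank one.

Except in Section 5.4, transfer functions are written in the variable $z=(s-1)/(s+1)$. Then $\mathbf{RH}_\infty$ consists of the real rational functions without poles in $\overline{\mathbb D}$. Strict properness means $h(1)=0$, and (1) is required on $\overline{\mathbb D}$.

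### 2.2 Preliminary analysis

Put $\Lambda:=\operatorname{sp}(A)$ and $Q(x,D):=x^{\deg P}P(D/x)$. The polynomial $Q$ is monic in $x$. Its nonzero roots are the nonzero eigenvalues of $AD$, with the same multiplicities.

Part (a) of the next lemma is known [12], and part (b) is a form of the normality of irreducible multiaffine hypersurfaces [13]. We include short proofs.

**Lemma 1.** *(a) $P$ and $Q$ are irreducible over $\mathbb C$ and depend on every $d_i$.*

*(b) Let $x(D)$ be holomorphic on a domain in $\mathbb C^n$, with $Q(x(D),D)\equiv0$. Then $\partial_ix\not\equiv0$ for every $i$, and $x(D)$ is a simple root of $Q(\cdot,D)$ at every point of the domain.*

*Proof.* (a) The case $n=1$ is clear. Let $\Gamma=(I-AD)^{-1}A=A+ADA+\cdots$. Near $D=0$,

$$\partial_i\partial_l\log P=-\Gamma_{il}\Gamma_{li}.$$

For $i\ne l$, take a shortest path from $i$ to $l$. No other ordering of its interior vertices gives a path, so their monomial occurs in $\Gamma_{il}$. Hence $\partial_i\partial_l\log P\not\equiv0$ for all $i\ne l$. Since $P$ is affine in each variable, the factors in a factorization of $P$ would involve disjoint sets of variables. Thus $P$ is irreducible and involves every variable. The same holds for its homogenization $Q$.

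(b) By (a), $Q$ and $\partial_iQ$ are coprime, so they cannot both vanish on an $n$-dimensional submanifold of $\mathbb C^{n+1}$. On the graph of $x$ we have $\partial_iQ=-\partial_xQ\cdot\partial_ix$. This gives the first claim.

If $\partial_xQ(x(D),D)$ has a zero, it vanishes on a manifold of dimension $n-1$. On the graph of $x$ over this manifold, $Q$ and all $\partial_iQ$ vanish. At a given point of this graph, one of the $n$ directions $d_i$ is not tangent to it. Translation in that direction sweeps out an $n$-dimensional manifold. Both $Q$ and $\partial_iQ$ vanish on it, because $Q$ is affine in $d_i$. This is a contradiction. ∎

Suppose that $A$ is ring-like of order $k$. Then $\Lambda=\{\lambda:\lambda^k=c\}$ consists of simple eigenvalues, and $\operatorname{sp}(AD)$ is invariant under $\mathbb U_k$ for every $D$. Hence there is a unique holomorphic germ $m$ at $I$ such that

$$m(I)=1,\qquad m(D)\Lambda\subseteq\operatorname{sp}(AD). \tag{3}$$

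By uniqueness, $m$ is real for real $D$ and homogeneous of degree one. We call $m$ the *mean* of the network. For a ring it is the geometric mean used in [2].

## 3. Agents That Determine the Perturbed Spectrum

The aim of this section is Proposition 1 below. We measure spectral inclusion for $n\times n$ matrices by

$$\Phi(M,V):=\big(V\chi_M(V)\big)^n .$$

This matrix is polynomial in the entries of $M$ and $V$. It vanishes if and only if $\operatorname{sp}(V)\subseteq\operatorname{sp}(M)$.

### 3.1 Analysis near one frequency

**Lemma 2.** *Let $K\subset\mathbb C\setminus\{0\}$ be a finite set with at least two points, and let $\Pi:\mathbb D\to\mathbb C\setminus K$ be a universal covering map with $\Pi(0)=0$. Let $V$ be a bounded holomorphic matrix function on $\Re\sigma>0$ such that $\det(I-\Pi(e^{-\sigma})V(\sigma))$ has no zeros. Then $\operatorname{sp}V(\sigma)\subseteq1/K$ for all $\sigma$.*

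*Proof.* The deck group of $\Pi$ is a finitely generated Fuchsian group with limit set $\mathbb T$. Every limit point of such a group is either a parabolic fixed point or a point of approximation [14, Section 10.2]. Thus, for all but countably many $\zeta\in\mathbb T$, there are deck transformations $\gamma_\ell$ with $\gamma_\ell(0)\to\zeta$ nontangentially. They are hyperbolic isometries, so $\gamma_\ell(w)\to\zeta$ nontangentially, uniformly for $w$ in compact sets.

For almost every imaginary $\sigma_0$, the point $\zeta=e^{-\sigma_0}$ has this property and, by Fatou's theorem, $V$ has a nontangential limit $V_0$ at $\sigma_0$. Let $L$ be the branch of $-\log$ near $\zeta$ with $L(\zeta)=\sigma_0$. Since $\Pi\circ\gamma_\ell=\Pi$, the functions

$$w\mapsto\det\big(I-\Pi(w)V(L(\gamma_\ell(w)))\big)$$

are defined and zero-free on any compact subset of $\mathbb D$ for large $\ell$. They converge to $\det(I-\Pi(w)V_0)$, which equals one at $w=0$. By Hurwitz's theorem the limit has no zeros. As $\Pi$ is onto $\mathbb C\setminus K$, we get $\operatorname{sp}(V_0)\subseteq1/K$.

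There are therefore finitely many possibilities for $\chi_{V_0}$, and one of them occurs on a set of positive measure. The coefficients of $\chi_{V(\sigma)}$ are bounded holomorphic functions. By boundary uniqueness, $\chi_{V(\sigma)}$ equals that polynomial for all $\sigma$. ∎

We need a version for polynomials that tolerates small errors. Let $\Sigma_R:=\{\sigma:0<\Re\sigma<R,\ |\Im\sigma|<R\}$.

**Lemma 3.** *Let $M_0\in\mathbb C^{n\times n}$ and $b,\varepsilon>0$. There are a polynomial $F$ with $F(0)=0$ and a number $R>\pi$ with the following properties.*

*(a) $\det(I-F(w)M_0)\ne0$ for $|w|\le1$.*

*(b) Suppose that a scalar function $f$ and a matrix function $V$ are holomorphic on $\Sigma_R$ and satisfy there*

$$|f(\sigma)-F(e^{-\sigma})|\le1/R,\qquad\|V\|\le b,\qquad\det(I-fV)\ne0 .$$

*Then $\|\Phi(M_0,V(1+j\theta))\|<\varepsilon$ for $|\theta|\le\pi$.*

*Proof.* By compactness there is $\eta>0$ such that

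$$\|V\|\le b,\quad\operatorname{sp}(V)\subseteq\operatorname{sp}(M_0)\cup\{\pm\eta\}\quad\Longrightarrow\quad\|\Phi(M_0,V)\|<\varepsilon. \tag{4}$$

Let $K$ be the set of reciprocals of $\operatorname{sp}(M_0)\cup\{\pm\eta\}$, and take $\Pi$ as in Lemma 2. Let $F_\ell$ be a Taylor polynomial of $\Pi((1-1/\ell)w)$ that approximates it within $1/\ell$ on $\overline{\mathbb D}$ and still omits $K$ there. Each $F_\ell$ satisfies (a), and $F_\ell\to\Pi$ locally uniformly.

Suppose that (b) fails for $(F,R)=(F_\ell,\ell)$ for every $\ell\ge4$, with counterexamples $f_\ell,V_\ell,\theta_\ell$. Then $f_\ell\to\Pi(e^{-\sigma})$ locally uniformly. Along a subsequence, $V_\ell\to V$ locally uniformly on $\Re\sigma>0$ and $\theta_\ell\to\theta$. The function $\det(I-\Pi(e^{-\sigma})V(\sigma))$ tends to one as $\Re\sigma\to\infty$, so it is zero-free by Hurwitz's theorem. Lemma 2 and (4) now contradict $\|\Phi(M_0,V(1+j\theta))\|\ge\varepsilon$. ∎

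Property (b) is preserved when $R$ is increased.

### 3.2 Construction of the agents

**Proposition 1.** *For every $M\in\mathbf{RH}_\infty^{n\times n}$ there is a sequence $h_\ell\in\mathcal H$ with the following properties.*

*(a) $\det(I-h_\ell M)\ne0$ on $\overline{\mathbb D}$.*

*(b) Let $V_\ell$ be uniformly bounded holomorphic matrix functions with $\det(I-h_\ell V_\ell)\ne0$ on $\mathbb D$. Then every locally uniform subsequential limit $V$ satisfies $\operatorname{sp}V(z)\subseteq\operatorname{sp}M(z)$ for all $z\in\mathbb D$.*

*Proof.* Fix $b>0$ and $0<\varepsilon<1/2$. Let $J=\{e^{j\theta}:\pi/4\le\theta\le3\pi/4\}$, and apply Lemma 3 to $M(\zeta)$ for each $\zeta\in J$. By continuity and compactness, $J$ can be divided into finitely many closed arcs $J_\nu$ as follows. Each $J_\nu$ lies in a relatively open neighborhood $U_\nu\subset\overline{\mathbb D}$ of a point $\zeta_\nu$, whose data $(F_\nu,R_\nu)$ from Lemma 3 satisfy

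$$\det(I-F_\nu(w)M(z))\ne0,\qquad\|\Phi(M(z),V)-\Phi(M(\zeta_\nu),V)\|<\varepsilon \tag{5}$$

for $z\in U_\nu$, $|w|\le1$ and $\|V\|\le b$. Put $R=\max R_\nu$.

*Step 1: the agent.* Let $\varphi_\nu:\mathbb T\to[0,1]$ be continuous, zero outside the interior of $J_\nu$, and one on the middle half $J_\nu'$ of $J_\nu$. For $\zeta\in\mathbb T$ with $\Im\zeta\ge0$, define

$$G(\zeta,w)=\sum_\nu F_\nu(\varphi_\nu(\zeta)w)=\sum_{p=1}^{p_0}a_p(\zeta)w^p ,$$

and extend $G$ by $a_p(\bar\zeta)=\overline{a_p(\zeta)}$. At most one term of the first sum is nonzero at each $\zeta$. Since $M$ has real coefficients, $\det(I-G(\zeta,w)M(\zeta))\ne0$ on $\mathbb T\times\overline{\mathbb D}$.

Each $a_p$ is continuous, has real Fourier coefficients and vanishes at $1$. By Fejér's theorem it is a uniform limit of real Laurent polynomials vanishing at $1$. Replacing the $a_p$ by close enough approximations gives $\tilde G$ with $|\tilde G-G|<1/(2R)$ on $\mathbb T\times\overline{\mathbb D}$ and, for some $\tau<1$,

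$$\det(I-\tilde G(z,w)M(z))\ne0\qquad(\tau\le|z|\le1,\ |w|\le1).$$

Set $h(z):=\tilde G(z,z^N)$. For large $N$ this is a real polynomial with $h(1)=0$, so $h\in\mathcal H$. It tends to zero uniformly on $|z|\le\tau$ as $N\to\infty$. Hence $\det(I-hM)\ne0$ on $\overline{\mathbb D}$ for large $N$.

*Step 2: an estimate near the boundary.* Let $\zeta\in J_\nu'$ with $\zeta^N=1$. For large $N$, uniformly in $\zeta$, the function

$$h(\zeta e^{-\sigma/N})=\tilde G(\zeta e^{-\sigma/N},e^{-\sigma})$$

is within $1/R$ of $F_\nu(e^{-\sigma})$ on $\Sigma_R$, and the arc $\{\zeta e^{-(1+j\theta)/N}:|\theta|\le\pi\}$ lies in $U_\nu$. The $J'_\nu$ make up $1/8$ of $\mathbb T$. So for large $N$ these arcs cover at least $1/9$ of the circle $|z|=e^{-1/N}$. Fix such an $N\ge2$.

Let $V$ be any holomorphic matrix function with $\|V\|\le b$ and $\det(I-hV)\ne0$ on $\mathbb D$. Lemma 3, applied to $V(\zeta e^{-\sigma/N})$, and (5) give $\|\Phi(M(z),V(z))\|<2\varepsilon$ on all these arcs.

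*Step 3: an estimate inside.* The function $\log\|\Phi(M(z),V(z))\|$ is subharmonic. It is at most $\log C_b$, where $C_b\ge1$ depends only on $b$ and $M$. The normalized Poisson kernel of the circle $|z|=e^{-1/N}$ is at least $1/3$ at points with $|z|\le1/4$. Therefore

$$\|\Phi(M(z),V(z))\|\le C_b(2\varepsilon)^{1/27}\qquad(|z|\le1/4).$$

Let $h_\ell$ be the agent obtained with $b=\ell$ and with $\varepsilon$ so small that this bound is at most $1/\ell$. For a limit $V$ as in (b), $\Phi(M(z),V(z))$ vanishes for $|z|\le1/4$, and hence on $\mathbb D$. ∎

## 4. Comparison of Homogeneous and Heterogeneous Radii

### 4.1 Sharp bounds

The following theorem describes all bounds on $\rho_h$ in terms of $\rho_*$ that hold independently of the agent.

**Theorem 1.** *Let $A$ be irreducible and not nilpotent, and let $0<t<1$ and $0<r<1$. The following are equivalent.*

*(a) For every $h\in\mathcal H$, $\rho_*<t$ implies $\rho_h\le r$.*

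*(b) $A$ is ring-like, and its mean $m$ extends holomorphically to $\mathbb B_t$ with $|m-1|\le r$.*

*Proof.* (b)⇒(a). Let $\Delta$ be stabilizing with norm less than $t$. The function $\psi(z)=m(I+\Delta(z))$ is holomorphic near $\overline{\mathbb D}$ and has real Taylor coefficients. The inclusion (3) persists on $\mathbb B_t$, so $1-\lambda h\psi\ne0$ on $\overline{\mathbb D}$ for all $\lambda\in\Lambda$. Taylor polynomials of $\psi-1$ of high degree are thus stabilizing homogeneous perturbations. Their norms tend to $\|\psi-1\|_{H_\infty}\le r$.

(a)⇒(b). *Step 1: a lifting property.* Let $\Delta\in\mathbf\Delta$ have norm less than $t$, and apply Proposition 1 to $M=A(I+\Delta)$. Each $h_\ell$ has $\rho_*<t$, so it admits a stabilizing $\delta_\ell I$ with $\|\delta_\ell\|_{H_\infty}\le r+1/\ell$. By Montel's theorem and Proposition 1(b), a subsequence of $1+\delta_\ell$ converges to a holomorphic function $\psi$ on $\mathbb D$ with

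$$\psi(0)>0,\qquad|\psi-1|\le r,\qquad\psi(z)\Lambda\subseteq\operatorname{sp}\big(A(I+\Delta(z))\big). \tag{6}$$

*Step 2: rotational symmetry.* Let $\lambda,\mu\in\Lambda$. By (6) for constant $\Delta$, the polynomials $Q(\lambda x,D)$ and $Q(\mu x,D)$ have a common root $x$ for every real $D\in\mathbb B_t$. Their resultant in $x$ therefore vanishes identically. Both are irreducible, so they are proportional. Setting $x=1$ and comparing constant terms gives $P(D/\lambda)\equiv P(D/\mu)$.

The numbers $\omega$ with $P(\omega D)\equiv P(D)$ form the group $\mathbb U_k$, where $k$ is the greatest common divisor of the orders of the nonzero principal minors. The set $\Lambda$ is invariant under $\mathbb U_k$, including multiplicities, and we have just shown that $\mu/\lambda\in\mathbb U_k$. Thus $\Lambda=\lambda\mathbb U_k$. To show that $A$ is ring-like, it remains to prove that one eigenvalue in $\Lambda$ is simple.

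*Step 3: simplicity.* The discriminant of $Q$ in $x$ is a nonzero polynomial in $D$. Choose a real diagonal $B$ with $\|B\|<t/2$ such that it is nonzero at $I+B$. There are then an annulus $\mathcal A=\{r_1<|z|<r_2\}\subset\mathbb D$ and $0<\eta<t/2$ such that $Q(\cdot,D+zB)$ has simple roots for all $(z,D)\in\mathcal A\times\mathbb B_\eta$. These roots form a finite unbranched covering. Since $\mathbb B_\eta$ is contractible, a root that is single-valued on one slice $\mathcal A\times\{D\}$ extends to a single-valued holomorphic root on $\mathcal A\times\mathbb B_\eta$. Denote the finitely many such roots by $x_\nu(z,D)$.

Let $Z_\nu$ be the set of real $D\in\mathbb B_\eta$ for which all negative Laurent coefficients of $x_\nu(\cdot,D)$ vanish and $|x_\nu(\cdot,D)/\lambda-1|\le r$ on $\mathcal A$. These sets are relatively closed. By (6) with $\Delta(z)=D-I+zB$, they cover the real points of $\mathbb B_\eta$. So some $Z_\nu$ contains $I$ and has positive measure in $\mathbb R^n$.

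The Laurent coefficients are holomorphic in $D$. For this $\nu$, the negative ones therefore vanish on all of $\mathbb B_\eta$, and $x_\nu$ extends to $z=0$. The function $x(D):=x_\nu(0,D)$ is holomorphic and satisfies $Q(x(D),D)=0$. The maximum principle gives $|x(I)/\lambda-1|\le r$, so $x(I)\ne0$. By Lemma 1(b), $x(I)$ is a simple eigenvalue of $A$. Hence $A$ is ring-like.

*Step 4: extension of the mean.* Let $\Delta_0$ be a complex diagonal matrix with $\|\Delta_0\|<t$. There is $\Delta_1\in\mathbf\Delta$ of the same norm with $\Delta_1(j)=\Delta_0$. Its entries can be taken to be real constants or real multiples of $(z-a)/(1-az)$ with $-1<a<1$. For $0<\eta<1$, put

$$\beta_\eta(z)=-\frac{z^2+\eta^2}{1+\eta^2z^2},\qquad\gamma_\eta(w)=j\,\frac{w+\eta}{1+\eta w}.$$

Then $\beta_\eta$ is a real all-pass function. As $\eta\to1$, we have $\gamma_\eta(w)\to j$ and $\beta_\eta(\gamma_\eta(w))\to w$ locally uniformly on $\mathbb D$. Apply (6) to $\beta_\eta\Delta_1$, compose with $\gamma_\eta$, and take a subsequential limit. This gives a holomorphic $\psi$ on $\mathbb D$ with

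$$|\psi-1|\le r,\qquad\psi(w)\Lambda\subseteq\operatorname{sp}(A(I+w\Delta_0)).$$

In particular $\psi(0)\in\mathbb U_k$, and by simplicity $m(I+w\Delta_0)=\psi(w)/\psi(0)$ near $w=0$. By Cauchy's estimate, every homogeneous term of the Taylor series of $m$ at $I$ has modulus at most $2$ at $\Delta_0$. Since $\Delta_0$ was arbitrary, the series converges locally uniformly on $\mathbb B_t$.

Finally, choose $\Delta_2\in\mathbf\Delta$ of norm less than $t$ with $\Delta_2(j)=-j\Delta_0$, and apply (6) to $z\Delta_2(z)$. Now $\psi(0)$ is a positive root of unity, so $\psi(0)=1$ and $\psi(z)=m(I+z\Delta_2(z))$ on $\mathbb D$. Letting $z\to j$ gives $|m(I+\Delta_0)-1|\le r$. ∎

**Theorem 2.** *Let $A$ be irreducible and not nilpotent.*

*(a) If $A$ is ring-like, there is $C=C(A)$ such that $\rho_*\le\rho_h\le C\rho_*$ for every $h\in\mathcal H$.*

*(b) Otherwise, for every $0<\varepsilon<1$ there is $h\in\mathcal H$ with*

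$$\rho_*<\varepsilon,\qquad\rho_h>1-\varepsilon .$$

*If the nonzero eigenvalues of $A$ are simple, $h$ can be chosen so that a constant real $\Delta$ of norm less than $\varepsilon$ is stabilizing.*

*Proof.* (a) Choose $t_0<1$ and $C_0$ with $C_0t_0<1$ such that $m$ is holomorphic on $\mathbb B_{t_0}$ and $|m(D)-1|\le C_0\|D-I\|$ there. If $\rho_*<t_0$, Theorem 1 gives $\rho_h\le C_0\rho_*$. If not, $\rho_h\le1\le\rho_*/t_0$.

(b) The first claim is Theorem 1 with $t=\varepsilon$ and $r=1-\varepsilon$. Suppose that the nonzero eigenvalues are simple. One of the resultants in Step 2 is then a nonzero polynomial, since otherwise $A$ would be ring-like. Choose a real $D\in\mathbb B_\varepsilon$ where it does not vanish. No function satisfies (6) for $\Delta=D-I$. By the argument of Step 1, one of the agents given by Proposition 1 for $M=AD$ has $\rho_h>1-\varepsilon$. ∎

### 4.2 Generic networks

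One might try to repair the reduction by allowing several types of perturbed agents. For a generic network, no number of types below $n$ works for all agents.

**Theorem 3.** *Let $n\ge2$. For Lebesgue almost every $A\in\mathbb R^{n\times n}$ and every $0<\varepsilon<1$, there is $h\in\mathcal H$ such that a constant real $\Delta$ of norm less than $\varepsilon$ is stabilizing, while $\rho_{n-1}>1-\varepsilon$.*

*Proof.* Let $D$ be positive diagonal. Call $(A,D)$ *bad* if $\operatorname{sp}(AD')\subseteq\operatorname{sp}(AD)$ for some invertible complex diagonal $D'$ with two equal entries. The bad pairs form a semialgebraic set. We show that it has measure zero, using the coordinates $(B,D)$ with $B=AD$ and writing $D'=DY$.

For almost every $B$, all principal minors are nonzero. The map $Y\mapsto\chi_{BY}$ on diagonal matrices then has finite fibers, as observed by Friedland [15]. Indeed, if $Y$ has exactly $p\ge1$ nonzero entries, the coefficient of $x^{n-p}$ is nonzero. The nonleading coefficients are thus homogeneous polynomials with no common zero other than $Y=0$. So the fibers are compact algebraic sets, and hence finite.

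It follows that only finitely many invertible $Y$ satisfy $\operatorname{sp}(BY)\subseteq\operatorname{sp}(B)$. For each of them, $DY$ has two equal entries only for a null set of $D$. By Fubini's theorem the bad set is null. Therefore, for almost every $A$, there are matrices $D$ arbitrarily close to $I$ such that $(A,D)$ is not bad.

Take such a $D\in\mathbb B_\varepsilon$ and apply Proposition 1 to $M=AD$. Suppose that every $h_\ell$ has $\rho_{n-1}\le1-\varepsilon$. Choose stabilizing $\Delta_\ell$ with two equal entries and norm at most $1-\varepsilon/2$. Along a subsequence the equal pair is fixed and $\Delta_\ell\to\Delta_\infty$ locally uniformly. The matrix $D'=I+\Delta_\infty(0)$ then shows that $(A,D)$ is bad, a contradiction. ∎

## 5. Exact Equivalence

**Theorem 4.** *Let $A$ be irreducible and not nilpotent. Then $\rho_*=\rho_h$ for every $h\in\mathcal H$ if and only if $A$ has the same principal minors as a cluster ring or as a real skew-symmetric matrix of rank two.*

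Since $\rho_h$ depends only on $\Lambda$, the RIR of such a network equals that of a ring of $k$ agents with loop gain $c$, where $\det(I-xA)=1-cx^k$. In particular, it does not depend on the sizes or weights of the clusters. The proof occupies Sections 5.1–5.3.

### 5.1 Sufficiency

In both cases,

$$P(D)=1-c\det(W^{\mathsf T}DW)$$

for a real $n\times k$ matrix $W$ with orthonormal columns. For (2), the $\nu$th column has entries $\sqrt{\alpha_i}$ on $S_\nu$ and zeros elsewhere. A skew-symmetric matrix of rank two is $\gamma W\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]W^{\mathsf T}$, and the formula holds with $c=-\gamma^2$ because $W^{\mathsf T}DW$ is symmetric.

Thus $A$ is ring-like, and its mean extends to $\mathbb B_1$ as

$$m(D)=\exp\Big(\frac1k\operatorname{tr}\log(W^{\mathsf T}DW)\Big).$$

This is the geometric mean of $k$ eigenvalues, each within $\|D-I\|$ of $1$. As in [2, 4], we use the convexity of $\{\log(1+\delta):|\delta|\le r\}$ for $r<1$. It holds because $f(\delta)=\log(1+\delta)$ satisfies $\Re(1+\delta f''/f')=\Re\,(1+\delta)^{-1}>0$ on $\mathbb D$. Hence

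$$|m(D)-1|\le\|D-I\|\qquad(D\in\mathbb B_1). \tag{7}$$

Theorem 1 with $r=t$, together with $\rho_h\le1$, gives $\rho_h\le\rho_*$.

### 5.2 Reduction to a homogeneous polynomial

Conversely, suppose that $\rho_*=\rho_h$ for every agent. By Theorem 1 with $r=t$, the matrix $A$ is ring-like of some order $k$, and its mean is holomorphic on $\mathbb B_1$ and satisfies (7).

Let $\Omega$ be the set of $D$ whose entries lie in a common open half-plane bounded by a line through the origin. For $D\in\Omega$, the set $\{\beta\in\mathbb C:\beta D\in\mathbb B_1\}$ is nonempty and convex. By Euler's identity, $m(\beta D)/\beta$ is constant on it. This extends $m$ to a homogeneous holomorphic function on $\Omega$. By (7),

$$m(D)\text{ lies in every such half-plane that contains }d_1,\dots,d_n. \tag{8}$$

Fix $\lambda\in\Lambda$, and put $X:=m^k$ and $\tilde P(D):=P(D/\lambda)$. The polynomial $\tilde P$ is real, the degrees of its monomials are multiples of $k$, and

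$$\tilde P(tI)=1-t^k,\qquad\tilde P(D/m(D))=0. \tag{9}$$

Let $\mathcal P$ be the class of functions that are holomorphic on $\mathbb S:=\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and have nonnegative imaginary part in the upper half-plane. For $f\in\mathcal P$, the Nevanlinna representation [16] gives

$$f''(y)=-2\int_{[0,\infty)}(y+u)^{-3}\,d\mu(u)\qquad(y>0)$$

with a nonnegative measure $\mu$. So $f$ is concave on $(0,\infty)$, and $f''(1)=0$ only if $f$ is affine.

**Lemma 4.** *Fix positive values of all variables except $y=d_i$, and let $f(y)=X(D)$. Then $f\in\mathcal P$. Either $f$ is constant or $f'>0$ on $(0,\infty)$.*

*Proof.* The function $f$ is holomorphic and zero-free on $\mathbb S$. By (8), $m>0$ for $y>0$, and $\Im m\ge0$ for $\Im y>0$. Hence $f'\ge0$ on $(0,\infty)$.

The second identity in (9) has the form $p_0(1/f(y))+y\,p_1(1/f(y))=0$, where $p_0,p_1$ are polynomials and $p_0(0)=1$. If $f$ is not constant, then $p_1\not\equiv0$ and $y$ is a rational function of $f(y)$. So $f$ is injective on $\mathbb S$, and $f'>0$ on $(0,\infty)$. Injectivity and $f(\bar y)=\overline{f(y)}$ show that $\Im f$ has no zero in the upper half-plane. Its sign there is positive because $f'>0$. ∎

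**Proposition 2.** *We have $P=1-cX$. In particular, $X$ is a homogeneous multiaffine polynomial of degree $k$, and $X(D)\ne0$ when all $\Re d_i>0$.*

*Proof.* Since $\sum_i\partial_iX(I)=k$, the gradient of $X$ at $I$ is nonzero. By (9), $\tilde P$ vanishes on $\{X=1\}$ near $I$. Hence

$$E:=\tilde P/(1-X)$$

is holomorphic near $I$ and real at real points. Also $E(tI)=1$ for $t$ near $1$. We prove that $E\equiv1$.

*Step 1: a differential identity.* On $\{X=1\}$, the identity $\partial_i^2\tilde P=0$ reads $E\,\partial_i^2X=-2\,\partial_iE\,\partial_iX$. By homogeneity, for all $D$ near $I$,

$$\partial_i^2X=-\kappa_i\,\partial_iX,\qquad\kappa_i(D):=\frac2{m(D)}\,\frac{\partial_iE}{E}\Big(\frac D{m(D)}\Big). \tag{10}$$

By Lemmas 1(b) and 4, we have $\partial_iX>0$ and $\partial_i^2X\le0$ on a dense set of real points near $I$. Thus $\kappa_i(I)\ge0$. On the other hand, $\sum_i\kappa_i(I)=0$ because $E(tI)=1$. So $\kappa_i(I)=0$ for every $i$.

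*Step 2: $\partial_iX(I)>0$ for every $i$.* Suppose that $\partial_1X(I)=0$. By Lemma 4, $m(y,1,\dots,1)=1$ for all $y>0$. By Lemma 1(b), there are real $b_2,\dots,b_n\in(-1,1)$ such that

$$g(y,w):=X(y,1+wb_2,\dots,1+wb_n)=\sum_{p\ge0}g_p(y)w^p$$

depends on $y$. The coefficients $g_p$ are holomorphic on $\mathbb S$. For $y>0$, the corresponding value of $m$ has positive real part for $|w|<1$ and equals $1$ at $w=0$. Hence $|g|\le3^k$ for $|w|\le1/2$, and every $g_p$ is bounded on $(0,\infty)$.

Let $g_p$ be the first nonconstant coefficient. It is the limit of $w^{-p}\big(g(\cdot,w)-\sum_{l<p}g_lw^l\big)$ as $w\downarrow0$, so $g_p\in\mathcal P$ by Lemma 4. Divide (10), at $y=1$, by $w^p$ and let $w\to0$. This gives $g_p''(1)=-\kappa_1(I)g_p'(1)=0$. Thus $g_p$ is affine, bounded on $(0,\infty)$ and nonconstant, which is impossible.

*Step 3: monotonicity.* By Step 2, there is a real cube centered at $I$ on which $E>0$, such that every coordinate line through the cube meets $\{X=1\}$ at a positive point. Take such a line, let $f$ be as in Lemma 4, and let $f(y_*)=1$. On this line $\tilde P=b\,(y_*-y)$ for a constant $b$, so

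$$\frac bE=\frac{f(y_*)-f(y)}{y_*-y}.$$

For a small enough cube the right side is positive, and it is nonincreasing in $y$ by concavity. So $E$ is nondecreasing in every variable on the cube. Therefore

$$1=E\big((\min_id_i)I\big)\le E(D)\le E\big((\max_id_i)I\big)=1 .$$

It follows that $\tilde P=1-X$, and $P(D)=\tilde P(\lambda D)=1-cX(D)$. The nonvanishing of $X$ follows from (8). ∎

### 5.3 Structure of the network

We use two results of Choe, Oxley, Sokal and Wagner [11, Theorems 6.1 and 7.1]. If a homogeneous multiaffine polynomial has no zero with all $\Re d_i>0$, then its nonzero coefficients have the same argument, and the index sets of its monomials are the bases of a matroid.

Since $X(I)=1$, the coefficients of $X$ are nonnegative. Its matroid has rank $k$, and by Lemma 1(a) every element lies in a basis. Two distinct elements are *parallel* if no basis contains both. Let $S_1,\dots,S_q$ be the parallel classes. Then $q\ge k$, and $q=1$ if $k=1$.

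*Case 1: $q=k$.* Every basis has one element in each class. So $X=\sum_{i\in S_1}d_iX_i$, where the $X_i$ are nonzero polynomials in the variables outside $S_1$. Fix those variables in the right half-plane, at a point where all $X_i\ne0$. If a ratio $X_i/X_l$ were not positive, then $d_iX_i+d_lX_l$ would take every complex value for $\Re d_i,\Re d_l>0$, and $X$ would have a zero. The ratios are therefore positive on an open subset of complex space, so they are constant. A linear form with positive coefficients on $S_1$ thus splits off from $X$. Repeating the argument gives (2).

*Case 2: $k\ge3$.* We show that $q=k$. A shortest directed cycle of $A$ has no further arrows among its vertices, so its principal minor is nonzero. By Proposition 2 its length is $k$. It follows that the bases are exactly the vertex sets of the $k$-cycles, and that these cycles have no chords.

Fix a cycle $v_1\to\dots\to v_k\to v_1$ with vertex set $S$, and let $u\notin S$. By basis exchange, $S-v_i+u$ is a basis for some $i$. Its cycle contains the path $v_{i+1}\to\dots\to v_{i-1}$, so $v_{i-1}\to u\to v_{i+1}$.

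Suppose that two indices have this property. Since $k\ge3$, they can be written as $i$ and $i+a$ modulo $k$ with $2\le a\le k-1$. Then

$$u\to v_{i+1}\to\dots\to v_{i+a-1}\to u$$

is a cycle of length $a<k$, which is impossible. So $i$ is unique, and the fundamental circuit of $u$ with respect to $S$ is $\{u,v_i\}$. Every element outside $S$ is therefore parallel to an element of $S$, and Case 1 applies.

*Case 3: $k=2$ and $q\ge3$.* The diagonal of $A$ is zero. The product $a_{il}a_{li}$ is zero within a class, and it is nonzero with the sign of $c$ between classes. The principal minors of order three vanish, so

$$a_{il}a_{lu}a_{ui}=-a_{li}a_{ul}a_{iu}. \tag{11}$$

Taking $i,l$ in one class and $u$ in another shows that $a_{il}=a_{li}=0$ within a class. Taking three different classes and multiplying (11) by its left side shows that $c<0$.

For $i,l$ in different classes, put $\theta_{il}=-a_{il}/a_{li}>0$. By (11), $\theta_{il}\theta_{lu}=\theta_{iu}$ whenever $i,l,u$ lie in three different classes. Fix $i_0\in S_1$, and set $\tau_l=\theta_{i_0l}$ for $l\notin S_1$. Then $\theta_{lu}=\tau_u/\tau_l$ for $l,u$ in different classes outside $S_1$. For $i\in S_1$, the ratio $\tau_l/\theta_{il}$ takes the same value at any such $l$ and $u$. Since $q\ge3$, it is independent of $l\notin S_1$, and we call it $\tau_i$.

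We now have $\tau_ia_{il}=-\tau_la_{li}$ for all $i,l$. With $T=\operatorname{diag}(\tau_i)$, the matrix $T^{1/2}AT^{-1/2}$ is real skew-symmetric and has the same principal minors as $A$. It has exactly two nonzero eigenvalues, both simple, so its rank is two. This completes the proof of Theorem 4. ∎

### 5.4 Examples

**Networks with the maximal gap.** Adding one link to a ring gives $\det(I-xA)=1-c'x^l-cx^n$ with $c'\ne0$ and $l<n$. So Theorem 2(b) applies, however weak the link. It also applies to the Laplacian of every connected undirected graph with $n\ge3$, which has at least two positive eigenvalues counted with multiplicity. A matrix of rank two with complex conjugate eigenvalues can be ring-like only if these are purely imaginary. For the other irreducible members of the rank-two class of [3, 4], the identity $\rho_*=\rho_h$ therefore needs a condition on the agent.

**Between equality and the maximal gap.** For an irreducible $A$ of rank one with nonzero trace, $m(D)=\sum_ia_{ii}d_i/\operatorname{tr}A$. By Theorem 1, the best constant in Theorem 2(a) is $\sum_i|a_{ii}|/|\operatorname{tr}A|$.

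**Normal networks with the same spectrum.** For $0<\theta<\pi/2$, let

$$A_0=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A_\theta=\begin{bmatrix}\sin\theta&\cos\theta\\\cos\theta&-\sin\theta\end{bmatrix}.$$

These matrices are orthogonally similar, so they have the same $\rho_h$. The first is a ring, and the second is not ring-like because its diagonal is nonzero. For every $\varepsilon>0$, a single agent therefore gives $\rho_*>1-\varepsilon$ on $A_0$ and $\rho_*<\varepsilon$ on $A_\theta$. The two nominal networks have the same poles and the same singular values at every frequency. For examples of isospectral networks that differ in stability under fixed heterogeneous gains, see [17].

**A gap with second order agents.** Let

$$A=\begin{bmatrix}1.1&0.1\\0.1&1.1\end{bmatrix},\qquad h(s)=\frac{\kappa s}{s^2+\kappa s+1},\qquad\kappa>0 .$$

For $s\ne0$ in the closed right half-plane, $\Re(1/h)\ge1$, with equality on the imaginary axis. If $\|\delta\|_{H_\infty}<1/6$, then $\Re[1.2(1+\tau\delta)]>1$ for $0\le\tau\le1$. The unstable roots belonging to the eigenvalue $1.2$ cannot cross the axis as $\tau$ increases, so $\rho_h\ge1/6$.

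Now choose scaled all-pass functions with $\delta_{1,2}=-0.1\pm0.09j$ at $s=j$. Both eigenvalues of $A(I+\Delta(\pm j))$ have real part $0.99$, so (1) holds in fixed neighborhoods of $\pm j$. In the rest of the closed right half-plane, $h\to0$ uniformly as $\kappa\to0$. Thus $\rho_*<0.135<1/6\le\rho_h$ for small $\kappa$. The mechanism is amplitude death by detuning [6].

## 6. Conclusion

We have classified irreducible, non-nilpotent networks by the relation between their homogeneous and heterogeneous RIRs, over all stable strictly proper rational agents with unweighted multiplicative perturbations. Up to equality of principal minors, the radii always agree only for cluster rings and skew-symmetric networks of rank two. They are comparable for ring-like networks. On every other network they can lie arbitrarily close to opposite ends of $[0,1]$, so a certificate of robust instability based on the homogeneous problem must use further information about the agent.

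Open problems include (i) the growth of the largest ratio $\rho_h/\rho_*$ with the order of the agent, (ii) classes of agents for which the reduction is exact on a given network outside Theorem 4, and (iii) the classification for frequency-weighted and additive perturbations.
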